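\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\newcommand{\done}{\hfill$\square$}

\title{Necessary and Sufficient Conditions for Mediation Analysis under Sample Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of causal mechanisms often have complete records only for a selected sample, while a few variables are known for the whole target population. Khan et al.\ (2025) gave sufficient conditions under which a reweighted mediation formula identifies path-specific effects from such data. We give necessary and sufficient conditions for identification by any functional, allowing arbitrary hidden confounding, selection, and external variables. An edge-consistent path-specific effect is recoverable exactly when there is no recanting district and the total effect on an explicitly constructed set of variables is recoverable. If the external data omit the exposures, or omit the mediators and outcomes, this set can be replaced by the outcome itself. Otherwise the replacement can fail: two populations may agree on all the data and on the total effect, yet have direct effects of opposite signs. We derive an adjustment formula that needs no assumption on the mediators beyond the necessary one, and a complete polynomial-time graphical criterion for a class of cohort and substudy designs.
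\end{abstract}

\textbf{Keywords:} Causal Inference, Completeness, Mediation Analysis, Selection Bias

\section{Introduction}

Explaining a disparity in medical care requires knowing which pathways produce it. Mediation analysis addresses this question by dividing the effect of an exposure into direct, indirect, or more general path-specific effects (PSEs) \citep{robins1992,pearl2001}. Often, however, mediators and outcomes are measured only for patients who finish a long clinical process. In the liver transplantation study of \citet{khan2025}, for instance, demographic variables are known for everyone referred, but the psychosocial review and the listing decision exist only for those who complete evaluation. An analyst then needs to know whether the two sources together determine the effect along a given pathway.

Without selection, the answer is known. A PSE is identified exactly when the total effect is identified and there is no recanting district \citep{avin2005,shpitser2013}. This theory extends to conditional effects and to collections of fully recorded experiments \citep{malinsky2019,correa2021}. Graphical work on selection has mostly concerned conditional distributions and total effects \citep{bareinboim2014,bareinboim2015,correa2018,correa2019,chen2026,qiu2026}. Recent work on mediation treats particular designs, such as case-control sampling \citep{islam2026} or mediators missing not at random \citep{jin2026}. The closest result to ours is that of \citet{khan2025}, who identify PSEs under two conditions: the total effect must admit covariate adjustment, and every backdoor path from a mediator to the outcome must be blocked. Neither condition is necessary, and they leave completeness open.

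We make three contributions. First, for every graph and every set of external variables, we show that recovering a PSE is equivalent to the absence of a recanting district together with recovery of one specified total effect (Theorem~\ref{thm:main}). For the data considered by Khan et al., this is simply the total effect on the outcome (Theorem~\ref{thm:total}). Each of their two conditions is thereby replaced by the weakest possible one. Second, we give an explicit formula for every PSE that is recoverable under their first condition (Theorem~\ref{thm:adjust}). Third, we give a complete graphical test for a class of designs that permits hidden confounding and selection on mediators (Theorem~\ref{thm:graph}). Outside the settings of the last two theorems, our characterization is an exact reduction to the problem for total effects. We do not claim a general algorithm for that problem.

\section{Background}

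\subsection{Graphical Models and Mediation}

Let $G$ be an acyclic directed mixed graph on $V\cup\{S\}$, where the binary selection node $S$ has no children. Any vertex, including $S$, may have bidirected edges. Each vertex counts as its own ancestor and descendant, and a set $H$ is \emph{ancestral} if $\An(H)=H$. We write $G[H]$ for an induced subgraph, $G_{\underline H}$ for $G$ without the directed edges leaving $H$, and $G_{\overline H}$ for $G$ without the edges entering $H$. A \emph{district} is a connected component of the bidirected part of a graph.

A \emph{model} for $G$ generates each vertex from its parents, a private error, and latent variables. All errors and latent variables are mutually independent, and two vertices may share a latent variable only if a bidirected edge joins them. Vertices have finite state spaces of unrestricted size.

Fix disjoint sets $X,Y\subseteq V$ of exposures and outcomes. A directed path from $X$ to $Y$ is a \emph{proper causal path} if only its first vertex is in $X$. Put
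\[
Y^*=\{u\in V\setminus X:\text{ some directed path from $u$ to $Y$ avoids $X$}\},
\]
and let $N$ be the set of descendants of $X$ in $Y^*$. Thus $Y\subseteq Y^*$, and $N$ consists of the mediators and outcomes on proper causal paths.

Like \citet{khan2025}, we consider \emph{edge-consistent} sets $\pi$ of proper causal paths, meaning that the first edge of a path determines whether it is in $\pi$. Call an edge from $X$ into $Y^*$ \emph{active} if it begins paths in $\pi$, and \emph{inactive} otherwise. For $H\subseteq Y^*$, the potential outcome $H(\pi,x,x')$ is obtained by sending the values $x$ along active edges and $x'$ along inactive ones. This is also the response to an intervention in the extended graph of \citet{malinsky2019}. When $x=x'$ it is the ordinary potential outcome $H(x)$, whose distribution we call the total effect on $H$. With a single mediator $M$ and $\pi=\{X\to Y\}$, we have $Y(\pi,x,x')=Y(x,M(x'))$.

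\begin{definition}
\textbf{Recanting Set}. A set $B\subseteq Y^*$ is recanting if some $X_i\in X$ has both an active and an inactive edge into $B$. Following \citet{shpitser2013}, a recanting district is a district of $G[Y^*]$ that is recanting.
\end{definition}

If $B$ is not recanting, define an exposure value $x^B$ by $x^B_i=x_i$ when $X_i$ has an active edge into $B$, and $x^B_i=x'_i$ otherwise.

\subsection{Confounding and Selection Bias}

Let $T\subseteq V$ be the set of variables recorded in the whole population. The \emph{data} are $p(v\mid S=1)$ and $p(t)$. A model is \emph{positive} if $p(v,S=1)>0$ for all $v$.

\begin{definition}
\textbf{Recoverability}. A causal quantity is recoverable if any two positive models for $G$ with the same state spaces and the same data agree on it, for all values of its arguments, including $x$ and $x'$.
\end{definition}

Our results and proofs are unchanged if $p(S=1)$ is added to the data. The definition does not require a derivation by the do-calculus, which can be incomplete for general inputs \citep{kivva2026}.

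The proper backdoor graph $G^{pbd}_{X,Y}$ is $G$ without the edges from $X$ into $Y^*$. The following criterion is due to \citet{correa2018}; $\perp$ denotes m-separation.

\begin{definition}
\textbf{Generalized Adjustment Criterion (GAC)}. Let $Z\subseteq V\setminus(X\cup Y)$ and $Z^T\subseteq Z\cap T$. The pair $(Z,Z^T)$ is admissible if
\begin{enumerate}
\item $Z$ contains no descendant of $N$ in $G_{\overline X}$;
\item $X\perp Y\mid Z,S$ in $G^{pbd}_{X,Y}$;
\item $Y\perp S\mid Z^T$ in $G^{pbd}_{X,Y}$.
\end{enumerate}
\end{definition}

Theorem 3 of \citet{khan2025} recovers $p(Y(\pi,x,x'))$ from an admissible pair, provided also that
\begin{equation}\label{eq:khan}
M_i\perp Y\mid Z,S\quad\text{in }G^{pbd}_{(X,M_i),Y}\quad\text{for every mediator }M_i .
\end{equation}
This condition can fail with no hidden variables at all. If $M_1\to M_2$ and both mediators point to $Y$, then $M_2\leftarrow M_1\to Y$ is open, because $Z$ cannot contain $M_1$.

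\section{Identification of Path Specific Effects under Selection Bias}

\subsection{Reduction to a Total Effect}

When all variables are recorded, identifying an effect on $Y$ is equivalent to identifying it on all of $Y^*$ \citep{huang2006,correa2021}. External data destroy this equivalence, since $p(t)$ may supply a margin of a distribution that cannot be recovered in full. The next definition singles out the part of $Y^*$ that has to be recovered.

\begin{definition}\label{def:essential}
\textbf{Essential Set}. A cluster is a connected component of $G_{\underline T}[Y^*]$, using edges of both kinds and ignoring orientation. A cluster is essential if
\begin{itemize}
\item[(i)] it contains a vertex of $Y\setminus T$, or
\item[(ii)] it has a parent in $X\setminus T$, or
\item[(iii)] it is recanting.
\end{itemize}
The essential set $R$ is the union of $T\cap Y^*$ and the essential clusters. The blocks are the districts of $G[Y^*]$ that lie in essential clusters, together with the clusters that are not essential.
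\end{definition}

Clusters are a version of the ancestral components of \citet{correa2021}, with the external variables in place of a conditioning set. We have $Y\subseteq R\subseteq Y^*$, and the blocks partition $Y^*$. Both $R$ and the blocks can be found in linear time. Let $B(u)$ be the block containing $u$. Fix a topological order, write $p_x(r)=p(R(x)=r)$, and let $r_{<u}$ be the coordinates of $r$ that precede $u$.

\begin{theorem}\label{thm:main}
For any $G$, any $T\subseteq V$, and any edge-consistent $\pi$, the distribution $p(Y(\pi,x,x'))$ is recoverable if and only if
\begin{enumerate}
\item there is no recanting district, and
\item the total effect $p(R(x))$ on the essential set is recoverable.
\end{enumerate}
In that case
\begin{equation}\label{eq:main}
p(Y(\pi,x,x')=y)=\sum_{r\setminus y}\ \prod_{u\in R}p_{x^{B(u)}}(r_u\mid r_{<u}).
\end{equation}
\end{theorem}

All proofs are in the Appendix. Formula (\ref{eq:main}) has the form of the edge g-formula \citep{shpitser2016}, applied to interventional distributions and with one exposure value per block. The main work lies in the necessity of condition 2. We enlarge the state spaces so that information about $R$ travels to $Y$ in pieces. The pieces visible in $T$ reveal nothing new, but the counterfactual outcome can combine them.

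Total effects are the special case $\pi=\emptyset$, so the two recovery problems are equivalent. Any procedure that is complete for total effects on $(G,T)$ becomes complete for PSEs after a single call with outcome $R$. In many designs even the outcome need not be changed.

\begin{theorem}\label{thm:total}
Suppose that $T\cap X=\emptyset$, or that $T\cap N=\emptyset$, or that $T$ is ancestral. Then $p(Y(\pi,x,x'))$ is recoverable if and only if there is no recanting district and $p(Y(x))$ is recoverable.
\end{theorem}

Taking $T=V$ gives the characterization of \citet{shpitser2013}. The external set $Z^T$ of \citet{khan2025} satisfies both of the first two alternatives. Section~\ref{sec:example} shows that the conclusion is false for general $T$.

Mediation effects are usually reported as contrasts of means. One might hope that unrecoverable terms cancel in a contrast, but they do not.

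\begin{corollary}\label{cor:contrast}
Let $Y$ be a single real-valued outcome and $\pi\ne\emptyset$. The difference $E[Y(\pi,x,x')]-E[Y(x')]$ is recoverable if and only if the conditions of Theorem~\ref{thm:main} hold. For positive outcomes, the same is true of the ratio $E[Y(\pi,x,x')]/E[Y(x')]$.
\end{corollary}

\subsection{A General Selected Mediation Formula}

An admissible pair makes (\ref{eq:main}) explicit, and condition (\ref{eq:khan}) is not needed.

\begin{theorem}\label{thm:adjust}
Suppose that $(Z,Z^T)$ is admissible. Then $p(Y(\pi,x,x'))$ is recoverable if and only if there is no recanting district. To compute it, form $R$ and the blocks with $Z^T$ in place of $T$, and put
\[
Z_0=\An(X\cup Y\cup\{S\})\setminus(X\cup N\cup\{S\}),\qquad T_0=Z^T\cap Z_0 .
\]
Then $N\subseteq R\subseteq N\cup Z_0$, and the effect is given by (\ref{eq:main}) with
\begin{equation}\label{eq:adjust}
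p_x(r)=\sum_{z_0\setminus r}p(n\mid x,z_0,S=1)\;p(z_0\setminus t_0\mid t_0,S=1)\;p(t_0).
\end{equation}
\end{theorem}

Here the covariates outside $R$ are averaged out before the two exposure values are combined. For example, take the graph with edges $X\to M\to Y$, $X\to Y$, $Z\to X\to S\leftarrow Z$, and $M\leftrightarrow Z\leftrightarrow Y$, and let $T=\{Z\}$. Every admissible pair adjusts for $Z$, which opens a path between $M$ and $Y$ and violates (\ref{eq:khan}). Nevertheless,
\[
p(Y(x,M(x'))=y)=\sum_m p_x(y\mid m)\,p_{x'}(m),\qquad
p_x(m,y)=\sum_z p(m,y\mid x,z,S=1)\,p(z).
\]
In the absence of selection, \citet{pearl2014} describes a similar gain from deconfounding the factors separately.

\subsection{A Complete Graphical Criterion}

We next decide recoverability from the graph alone, without assuming an admissible pair. Let
\[
K=\An(S)\setminus T
\]
consist of $S$ and those of its causes that lack external data. Consider designs with the following properties.
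\begin{itemize}
\item[(A1)] $T\cap\An(S)$ is ancestral.
\item[(A2)] Every vertex of $X\cup\An(S)$ that shares a district of $G$ with a vertex of $K$ belongs to $Y^*\cup K$.
\item[(A3)] Either $T\cap N=\emptyset$, or else $X\cup\Pa(X)\subseteq T$ and no bidirected edge meets $X$.
\end{itemize}
These hold in a cohort where $T\subseteq Y^*$ is an ancestral set of baseline covariates and each exposure either is an ancestor of $S$ or has no bidirected edge. Hidden confounding among the covariates, mediators, outcomes, and selection is then unrestricted. The second alternative in (A3) allows trials that record exposure and outcome for everyone, and mediators only in a substudy.

\begin{theorem}\label{thm:graph}
Under (A1)--(A3), $p(Y(\pi,x,x'))$ is recoverable if and only if
\begin{enumerate}
\item there is no recanting district;
\item $p(Y(x))$ would be identified in $G[V]$ if $p(v)$ were known; and
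\item no vertex of an essential cluster lies in $K$ or is joined to $K$ by a bidirected edge.
\end{enumerate}
All three conditions can be checked in polynomial time.
\end{theorem}

For instance, take $X\to M_1\to Y$, $X\to M_2\to Y$, $X\leftrightarrow Y$, and $X\leftarrow W\to S$, with $T=\emptyset$. There is no admissible pair. However, $K=\{W,S\}$, and the theorem shows that the effect through either mediator is recoverable.

\section{Numerical Example}\label{sec:example}

Consider $X\to M\to Y$, $X\to Y$, and $M\to S$, with $T=\{X,Y\}$ and $\pi=\{X\to Y\}$. The total effect is $p(y\mid x)$, which is given, and there is no recanting district. But the cluster $\{M,Y\}$ is recanting and meets $K=\{M,S\}$, so the natural direct effect is not recoverable.

To see this numerically, let $X$ be a fair coin, $M\in\{1,2,3\}$, and $Y\in\{0,1\}$. Set $p(Y=1\mid X=0,m)=0.525$ for every $m$, and $p(Y=1\mid X=1,m)=0.8,\,0.2,\,0.4$ for $m=1,2,3$. Complete the model in the two ways shown below.

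\begin{center}
\begin{tabular}{lcc}
\toprule
 & Model I & Model II\\
\midrule
$p(m\mid X=0)$ & $(1/2,\,1/4,\,1/4)$ & $(1/3,\,1/6,\,1/2)$\\
$p(m\mid X=1)$ & $(1/4,\,1/2,\,1/4)$ & $(1/6,\,1/3,\,1/2)$\\
$p(S=1\mid m)$ & $(1/6,\,1/6,\,1/2)$ & $(1/4,\,1/4,\,1/4)$\\
\midrule
$E[Y(1)]$ & $0.4$ & $0.4$\\
$E[Y(1,M(0))]$ & $0.55$ & $0.50$\\
$E[Y(1,M(0))]-E[Y(0)]$ & $+0.025$ & $-0.025$\\
\bottomrule
\end{tabular}
\end{center}

The products $p(m\mid x)\,p(S=1\mid m)$ coincide, and so do the margins $p(x,y)$. The data therefore cannot determine even the sign of the direct effect.

Thus $R$ cannot be replaced by $Y$ in Theorem~\ref{thm:main}. It cannot be replaced by $Y^*$ either. Subdivide $M\to Y$ as $M\to M'\to Y$ and add $M'$ to $T$. Then $R=\{M',Y\}$ and the direct effect is a function of $p(t)$, while $p(M(x))$ remains unrecoverable by Theorem~\ref{thm:graph}.

\section{Case Study: Liver Transplant Decisions}

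We apply the results to the graph proposed by \citet{khan2025}; we do not reanalyze their data. Baseline covariates $Z$ point to every other vertex, including $S$. Insurance status $X$ points to disease-related variables $L$, the psychosocial review $M$, and listing $Y$. Both $L$ and $M$ point to $Y$. Let $T=\{Z\}$ and $\pi=\{X\to M\to Y\}$, and suppose that $L$ is measured for evaluated patients. We consider three separate changes to this graph.

First, disease may influence the review and share hidden causes with listing, which adds $L\to M$ and $L\leftrightarrow Y$. Condition (\ref{eq:khan}) now fails. The district $\{L,Y\}$ receives only inactive edges, so Theorem~\ref{thm:adjust} still recovers the effect along $\pi$. This effect excludes the new path $X\to L\to M\to Y$.

Second, disease may cause dropout, which adds $L\to S$. Then $L\in K$, and by Theorem~\ref{thm:graph} no functional of the data recovers the effect. The same theorem shows that recording $X$ and $L$ for all referred patients restores recoverability.

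Third, a hidden baseline factor may affect both dropout and the review, which adds $M\leftrightarrow S$. Condition 3 of Theorem~\ref{thm:graph} fails, so no choice of selection weights is valid in general.

\section{Conclusion}

Recovering a path-specific effect from a selected sample and an external margin is equivalent to checking for a recanting district and recovering the total effect on the essential set. When the external data consist of covariates, selection creates no obstacle to mediation analysis beyond those it creates for the total effect. When they include both an exposure and a mediator or outcome, a recanting cluster can create a further obstacle.

Two limitations remain. Our explicit tests require an admissible pair or (A1)--(A3). Also, recoverability refers to all positive models with finite state spaces. An effect that fails our conditions may still be identified under restrictions on cardinalities or ranks, of the kind used by \citet{evans2015}.

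\appendix
\section{Appendix}

\subsection{Lemmas}

For $H\subseteq V\cup\{S\}$, let $Q[H]=E_U\prod_{u\in H}p(u\mid \Pa(u),U)$, where $U$ denotes the latent variables \citep{tian2002}. This is the distribution of $H$ when all other vertices are set by intervention, and it depends only on the values of $H\cup\Pa(H)$. In particular, $Q[Y^*]$ at $X=x$ is $p(Y^*(x))$, and $Q[H]=p(h)$ for ancestral $H$. Two rules follow from the definition.
\begin{itemize}
\item[(Q1)] If no bidirected edge joins the disjoint sets $H$ and $H'$, then $Q[H\cup H']=Q[H]\,Q[H']$.
\item[(Q2)] If $u\in H$ has no child in $H$, then $\sum_uQ[H]=Q[H\setminus\{u\}]$.
\end{itemize}
Expressions involving $S$ are always evaluated at $S=1$. In a positive model, $Q[H]\ge p(v,S=1)>0$.

The first lemma is the factorization of \citet{tian2002}, in a form that allows marginalization.

\begin{lemma}\label{lem:factor}
Partition $H$ into parts with no bidirected edges between them. Let $O\subseteq H$ contain $H\cap\{S\}$ and the tail of every directed edge between different parts. Put $q=\sum_{H\setminus O}Q[H]$. Then, for each part $B$ and any topological order,
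\[
\sum_{B\setminus O}Q[B]=\prod_{u\in B\cap O}q(o_u\mid o_{<u}).
\]
\end{lemma}

\textbf{Proof:} For an initial segment $I$ of $H$, put $\psi_B(I)=\sum_{(B\cap I)\setminus O}Q[B\cap I]$. By (Q2) and (Q1), $\sum_{H\setminus I}Q[H]=\prod_BQ[B\cap I]$. A variable of $B\setminus O$ occurs only in the factor for $B$, so the margin of $q$ on $O\cap I$ is $\prod_B\psi_B(I)$. Adding the next vertex $u$ to $I$ changes only the factor of the part containing $u$. That factor is therefore multiplied by $q(o_u\mid o_{<u})$ if $u\in O$, and by $1$ otherwise. Since $\psi_B(\emptyset)=1$, the claim follows. \done

\medskip
A \emph{sign} is a random variable with values $\pm1$; its mean determines its law. The next lemma is a noisy parity version of secret sharing, a notion introduced by \citet{shamir1979} and \citet{blakley1979}. Parity models are also standard in proofs of non-identification \citep{shpitser2006}. We use two sets of keys, so that their contributions can cancel in the observed population without cancelling in the counterfactual one.

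\begin{lemma}\label{lem:tree}
Take a tree with vertex set $C$. Give each edge $e$ two keys $a_e,b_e$, all keys being independent uniform signs. Let $\alpha_u,\beta_u\in[-1,1]$. Given the keys, draw independent signs $w_u$, $u\in C$, called shares, with means
\[
\mu_u=\tfrac14\Big(\alpha_u\prod_{e\ni u}a_e+\beta_u\prod_{e\ni u}b_e\Big).
\]
Then the shares have joint law
\[
2^{-|C|}\Big(1+\lambda\prod_{u\in C}w_u\Big),\qquad
\lambda=4^{-|C|}\Big(\prod_{u\in C}\alpha_u+\prod_{u\in C}\beta_u\Big).
\]
In particular, their product has mean $\lambda$, and every proper subset of them is jointly uniform.
\end{lemma}

\textbf{Proof:} Expand $2^{-|C|}\prod_u(1+w_u\mu_u)$. Each term is indexed by disjoint sets $J_a,J_b\subseteq C$, whose vertices contribute the first and the second summand of $\mu_u$, respectively. The key $a_e$ occurs to an odd power exactly when one end of $e$ is in $J_a$ and the other is not, and likewise for $b_e$. Since the tree is connected, averaging over the keys leaves only $(J_a,J_b)=(\emptyset,\emptyset)$, $(C,\emptyset)$, and $(\emptyset,C)$. \done

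\medskip
Passing information from an ancestor down to the outcome is a familiar step in completeness proofs \citep{huang2006,kivva2022}. Here it must be done without disclosing that information in $p(t)$.

\begin{lemma}\label{lem:lift}
If $p(Y(\pi,x,x'))$ is recoverable, then so is $p(R(\pi,x,x'))$.
\end{lemma}

\textbf{Proof:} Take two positive models with the same state spaces and data. Fix $x,x'$ and a value $r$ of $R$. We append new coordinates to the vertices, by the same rules in both models and with fresh independent randomness. The old coordinates and $S$ keep their mechanisms and ignore all new coordinates.

\emph{Construction.} Assign each essential cluster type (i), (ii), or (iii), according to the first clause of Definition~\ref{def:essential} that it satisfies. Every remaining vertex of $R$ lies in $T$; make it a singleton of type (0). These sets, which we call \emph{groups}, partition $R$. In each group $C$ of type (i), choose $y_C\in(Y\cap C)\setminus T$. Now add the following variables.
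\begin{enumerate}
\item \emph{Keys.} Choose a spanning tree of each group in $G_{\underline T}[Y^*]$. The two keys of a bidirected tree edge form a new latent variable shared by its ends. The two keys of a directed tree edge are new coordinates of its tail, which is not in $T$. Either way, both ends can read them.
\item \emph{Flags.} For a group $C$ of type (ii), choose an edge $X_i\to u^+$ with $X_i\notin T$ and $u^+\in C$. For type (iii), choose an active edge $X_i\to u^+$ and an inactive edge $X_i\to u^-$ into $C$. In both cases append a uniform sign $\xi_C$ to $X_i$.
\item \emph{Shares.} For $u\in R$, let $f_u$ be the indicator that the old coordinate of $u$ equals $r_u$. Append to $u$ a share $w_u$ as in Lemma~\ref{lem:tree}. Take $\alpha_u=f_u$, except that $\alpha_{u^+}=f_{u^+}\xi_C$ in types (ii) and (iii). In type (iii) take $\beta_u=f_u$, except that $\beta_{u^-}=-f_{u^-}\xi_C$. In the other types take $\beta_u=0$.
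\item \emph{Relays.} For each $u\in R\setminus Y$, choose a directed path from $u$ to $Y$ in $G[Y^*]$. Starting from $w_u$, append to each later vertex of the path a sign whose conditional mean is half the preceding sign. Call the last one $\widehat w_u$. Different paths use separate coordinates. For $u\in Y$, set $\widehat w_u=w_u$ and add no relay.
\end{enumerate}
The enlarged models are models for $G$. Condition on the old coordinates and the flags, in either the observed or the counterfactual world. The keys are still independent and uniform. So the shares of different groups are independent, and those of $C$ have the law in Lemma~\ref{lem:tree} with
\begin{equation}\label{eq:lambda}
\lambda_C=4^{-|C|}\gamma_C\prod_{u\in C}f_u,\qquad
\gamma_C=\begin{cases}
1&\text{types (0) and (i)},\\
\xi_C^+&\text{type (ii)},\\
\xi_C^+-\xi_C^-&\text{type (iii)}.
\end{cases}
\end{equation}
Here $\xi_C^\pm$ is the value of the flag received by $u^\pm$.

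\emph{The selected distributions agree.} Let $\omega$ denote all the new coordinates. The enlarged law at $S=1$ is $p(v,S=1)\,\kappa(\omega\mid v)$, with the same kernel $\kappa$ in both models. Each new sign is drawn with mean in $[-\frac12,\frac12]$, so $\kappa>0$. Hence the enlarged models are positive and have the same selected distribution.

\emph{The external distributions agree.} Let $\Omega$ consist of the flags of type (iii) and all shares except the $w_{y_C}$. Given $V=v$, the parts of $\Omega$ belonging to different groups are independent, with the following laws.
\begin{itemize}
\item Type (0): the law depends only on the old value of a vertex in $T$.
\item Type (i): one share is omitted, so the others are uniform.
\item Type (ii): the flag is omitted and $\lambda_C$ averages to zero over it, so the shares are uniform.
\item Type (iii): in the observed world $\xi_C^+=\xi_C^-$, so the shares and the flag are jointly uniform.
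\end{itemize}
Thus the law of $\Omega$ given $V=v$ depends on $v$ only through $t$. No key, no flag of type (ii), and no $w_{y_C}$ is a coordinate of $T$, and none of them is relayed. The new coordinates of $T$ are therefore obtained from $\Omega$ by a fixed random map. So the enlarged external law is $p(t)$ times a kernel common to both models.

\emph{The outcome determines the target.} Extend $x$ by setting every flag to $+1$, and extend $x'$ by setting every flag to $-1$. In the resulting counterfactual world, the old coordinates of $Y^*$ equal $Y^*(\pi,x,x')$. Moreover $\gamma_C=\pm1$ in type (ii), and $\gamma_C=2$ in type (iii). The product $\Phi=\prod_{u\in R}\widehat w_u$ is a function of the enlarged outcome. If $\ell$ is the total length of the relay paths, then (\ref{eq:lambda}) gives
\[
E[\Phi]=2^{-\ell}\,4^{-|R|}\Big(\prod_C\gamma_C\Big)\,p(R(\pi,x,x')=r).
\]
By hypothesis the two enlarged models agree on $E[\Phi]$. The constant is nonzero and common to both, so the original models agree on $p(R(\pi,x,x')=r)$. \done

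\subsection{Proof of Theorem \ref{thm:main}}

\emph{Sufficiency.} No block is recanting: this holds for districts by condition 1, and for inessential clusters by definition. No bidirected edge joins two blocks. The tail of a directed edge between two blocks either lies in an essential cluster, or lies in $T$ because the edge leaves its cluster. In both cases it is in $R$.

Different blocks depend on disjoint sets of latent variables, so the law of $Y^*(\pi,x,x')$ is $\prod_BQ[B]\big|_{X=x^B}$. Each variable outside $R$ occurs only in the factor of its own block. Hence
\begin{equation}\label{eq:blocks}
p(R(\pi,x,x')=r)=\prod_B\ \sum_{B\setminus R}Q[B]\Big|_{X=x^B}.
\end{equation}
Apply Lemma~\ref{lem:factor} with $H=Y^*$, $O=R$, and $X=x^B$. The factor for $B$ becomes $\prod_{u\in B\cap R}p_{x^B}(r_u\mid r_{<u})$. Summing over $r\setminus y$ gives (\ref{eq:main}), whose right side is recoverable by condition 2.

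\emph{Necessity.} Suppose that $p(Y(\pi,x,x'))$ is recoverable. By Lemma~\ref{lem:lift}, so is $p(R(\pi,x,x'))$. Setting $x'=x$ gives condition 2.

Suppose that a district $D$ of $G[Y^*]$ receives an active edge $X_i\to u^+$ and an inactive edge $X_i\to u^-$. Its cluster is recanting, so $D\subseteq R$. For $\theta\in\{0,1\}$, define a model as follows. The vertices of $V\setminus D$ are independent uniform signs, and $S$ is an independent fair coin. The vertices of $D$ are the shares of Lemma~\ref{lem:tree} on a bidirected spanning tree, with latent keys. Take $\alpha_{u^+}=\theta X_i$, $\beta_{u^-}=-\theta X_i$, and all other coefficients equal to $1$.

In the observed world $\lambda=0$, so $p(v,s)$ is uniform in both models. For $x_i=1$ and $x'_i=-1$, the product of the coordinates of $D(\pi,x,x')$ has mean $2\theta\,4^{-|D|}$. This contradicts the recoverability of $p(R(\pi,x,x'))$, and proves condition 1. \done

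\subsection{Proof of Theorem \ref{thm:total} and Corollary \ref{cor:contrast}}

We first show that under each hypothesis $R$ does not depend on $\pi$.
\begin{itemize}
\item If $T\cap X=\emptyset$, every recanting cluster satisfies clause (ii).
\item If $T\cap N=\emptyset$, a child of $X$ in $Y^*$ has a directed path to $Y$ inside $N$, and this path avoids $T$. So every cluster with a parent in $X$ satisfies clause (i).
\item If $T$ is ancestral, a directed path that starts outside $T$ stays outside $T$. So every vertex of $Y^*\setminus T$ lies in a cluster satisfying clause (i), and $R=Y^*$.
\end{itemize}
Theorem~\ref{thm:main} for the empty set of paths now says that $p(Y(x))$ is recoverable exactly when $p(R(x))$ is. Substituting this into Theorem~\ref{thm:main} for $\pi$ proves Theorem~\ref{thm:total}.

For the corollary, sufficiency is immediate. Suppose that the difference is recoverable, and take two positive models with the same state spaces and data. Choose a path in $\pi$, of length $\ell$. Append a fair coin $\zeta\in\{0,1\}$ to its first vertex. Append to each later vertex a sign whose conditional mean is half the preceding new coordinate, and call the last sign $\sigma$. These coordinates are independent of the old variables, so positivity and equality of the data are preserved.

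Extend $x$ by $\zeta=1$ and $x'$ by $\zeta=0$. Then $\Psi=\sigma\,\mathbf 1\{Y=y\}$ has mean $2^{-\ell}p(Y(\pi,x,x')=y)$ in the path-specific world, and mean zero under $x'$. Any injective real function $g$ of the enlarged outcome can serve as its numerical coding. So the two models agree on the contrast of means for every injective $g$, and by continuity for every $g$. Taking $g=\Psi$ shows that they agree on $p(Y(\pi,x,x')=y)$, and Theorem~\ref{thm:main} applies. For the ratio, use positive functions $g$ and take $g=2+\Psi$. \done

\subsection{Proof of Theorem \ref{thm:adjust}}

Necessity follows from Theorem~\ref{thm:main}. For sufficiency we may discard external variables and assume that $T=Z^T$. It is then enough to prove (\ref{eq:adjust}).

We use the pruning test for separation. For disjoint sets, $A_1\perp A_2\mid A_3$ holds in a graph if and only if no path joins $A_1$ to $A_2$ once the graph is restricted to $\An(A_1\cup A_2\cup A_3)$ and the directed edges leaving $A_3$ are deleted \citep[Chapter 4]{darwiche2009}. The test applies to mixed graphs on replacing each bidirected edge by a latent common parent.

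Write $G'=G^{pbd}_{X,Y}$ and $J=\An(X\cup Y\cup\{S\})$. The set $J$ is the same in $G$ and $G'$, since every deleted edge starts in $X$. GAC condition 1 gives $Z\cap N=\emptyset$, so $Z\cap J\subseteq Z_0$ and $T\cap J=T_0$. As in the proof of Theorem~\ref{thm:total}, every essential cluster meets $Y$, and $N\subseteq R$. Also $R\subseteq Y^*\subseteq N\cup Z_0$.

\emph{Step 1: no vertex of $J\setminus N$ has a parent in $N$.} Suppose that $u\to b$ with $u\in N$ and $b\in J\setminus N$. As $b$ is a descendant of $X$, it is not in $Y^*$. Follow a directed path from $b$ to its first vertex $e$ in $X\cup Y\cup\{S\}$, allowing $e=b$. Since $b\notin Y^*$, we have $e\in X\cup\{S\}$. There is also a directed path from $u$ to $Y$ inside $N$. Both paths from $u$ lie in $G'$, and by GAC condition 1 neither meets $Z$. By the pruning test, they contradict GAC condition 2 if $e\in X$, and GAC condition 3 if $e=S$.

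It follows that the observed variables $J\setminus N$ and the potential outcomes $N(x)$ jointly obey a model with graph $G'[J]$: the mechanisms of $N$ read the constant $x$ in place of $X$, and no other mechanism changes. Separations in $G'$ therefore give independences among these variables. Note also that $R(x)=(N(x),R\setminus N)$, because $R\setminus N$ contains no descendant of $X$.

\emph{Step 2: $N(x)$ is independent of $X$ given $Z_0,S$.} By GAC condition 2, no path joins $X$ to $Y$ in $G'_{\underline Z}[J]$. Every vertex of $N$ is joined to $Y$ in that graph. So no path joins $X$ to $N$ in that graph, or in its subgraph $G'_{\underline{Z_0}}[J]$. The pruning test gives the claim.

\emph{Step 3: $R(x)$ is independent of $S$ given $T_0$.} Let $J'=\An_{G'}(Y\cup T_0\cup\{S\})$, so that $Y^*\subseteq J'\subseteq J$. By GAC condition 3, no path joins $Y$ to $S$ in $G'_{\underline T}[J']=G'_{\underline{T_0}}[J']$. Every vertex of $R\setminus T_0$ is joined to $Y$ in that graph, within its essential cluster. So no path joins $R\setminus T_0$ to $S$ there, and the pruning test applies again.

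Step 3 and the law of total probability give
\[
p_x(r)=\sum_{z_0\setminus r}p(N(x)=n\mid z_0,S=1)\;p(z_0\setminus t_0\mid t_0,S=1)\;p(t_0).
\]
By Step 2 and consistency, the first factor equals $p(n\mid x,z_0,S=1)$. \done

\subsection{Proof of Theorem \ref{thm:graph}}

We use the following published result. The effect $p(Y(x))$ is identified from $p(v)$ among models with $p(v)>0$ exactly when the polynomial-time ID algorithm succeeds. In that case, for each district $D$ of $G[Y^*]$, the algorithm computes $Q[D]$ from $Q[F]$, where $F$ is the district of $G[V]$ containing $D$ \citep{tian2002,huang2006,shpitser2006}; see \citet{kivva2022} on positivity. This also gives the claim about running time.

\emph{Sufficiency.} We recover each factor of (\ref{eq:blocks}). Put $T^*=T\cap Y^*$. Under the first alternative of (A3), $T^*(x)=T^*$. Under the second, $p(T^*(x))$ is a margin of $p(t)/\prod_ip(x_i\mid\Pa(X_i))$ at $X=x$. Either way $p(T^*(x))$ is recoverable. Apply Lemma~\ref{lem:factor} with $H=Y^*$, $O=T^*$, and the clusters as parts. This recovers the factor of every inessential cluster.

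It remains to recover $Q[D]$ for each district $D$ of $G[Y^*]$ in an essential cluster. Put $T_S=T\cap\An(S)$. By (A1), there is a topological order listing $T_S$ first, then $K$, then the other vertices. For $u\notin K$, the conditional law of $u$ given its predecessors is available. It comes from $p(t)$ if $u\in T_S$, and from $p(v\mid S=1)$ if $u$ follows $K$.

Let $\Delta$ be the union of the districts of $G$ that meet $K$. Lemma~\ref{lem:factor}, with $H=O=V\cup\{S\}$, recovers $Q[F]$ for every other district $F$ of $G$. Such an $F$ is also a district of $G[V]$. So if $D\subseteq F$, condition 2 yields $Q[D]$.

Suppose instead that $D\subseteq\Delta$. Dividing $p(v\mid S=1)$ by all the factors $Q[F]$ just found gives $Q[\Delta]/p(S=1)$. Put $H=\Delta\cap(Y^*\cup K)$. Every parent of $H$ lies in $Y^*\cup X\cup\An(S)$, so by (A2) no vertex of $\Delta\setminus H$ is a parent of $H$. Summing out $\Delta\setminus H$ by (Q2) gives $Q[H]/p(S=1)$.

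By condition 3, no bidirected edge joins $D$ to $H\setminus D$. Lemma~\ref{lem:factor} with $O=H$ therefore writes $Q[D]$ as a product of conditionals of $Q[H]$, one for each $u\in D$. Since $D\cap K=\emptyset$, there are two cases.
\begin{itemize}
\item If $u$ follows $K$, its conditional is a ratio of sums of $Q[H]$ at $S=1$, and the constant $p(S=1)$ cancels.
\item If $u\in T_S$, its conditional is determined by the initial margin $Q[H\cap T_S]$. By (A2), $H\cap T_S=\Delta\cap T_S$, and this set has no bidirected edge to the rest of $T_S$. Lemma~\ref{lem:factor} recovers $Q[H\cap T_S]$ from $Q[T_S]=p(t_S)$.
\end{itemize}
Thus $Q[D]$ is recoverable.

\emph{Necessity.} Condition 1 follows from Theorem~\ref{thm:main}. If condition 2 fails, take two models for $G[V]$ with the same positive $p(v)$ and different total effects, and let $S$ be an independent fair coin. They have the same data and disagree on the target for some $x=x'$.

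Now suppose that condition 1 holds and condition 3 fails. By Theorem~\ref{thm:main}, it suffices to show that $p(R(x))$ is not recoverable. As in \citet{bareinboim2014}, we offset a change in the population by a change in selection.

By (A1), each $k_0\in K\setminus\{S\}$ has a directed path $k_0\to\cdots\to k_m\to S$ inside $K$. For $\eta\in\{0,\frac12\}$, let the $k_j$ be signs with
\begin{equation}\label{eq:chain}
p_\eta(k_0,\dots,k_m)=2^{-m-1}(1+\eta k_m)\prod_{j=1}^m\big(1+\tfrac12k_{j-1}k_j\big),\qquad
p_\eta(S=1\mid k_m)=\frac1{4(1+\eta k_m)}.
\end{equation}
This law is a Markov chain, so mechanisms along the path can generate it. The mean of $k_0$ is $\theta=2^{-m}\eta$, whereas $p_\eta(k_0,\dots,k_m,S=1)$ does not depend on $\eta$. In what follows, all unspecified vertices are independent uniform signs.

\emph{Case 1: an essential cluster contains some $k_0\in K$.} The two models (\ref{eq:chain}) are positive. They have the same data because $K\cap T=\emptyset$. The mechanism of $k_0\in R$ ignores its parents, so $E[k_0(x)]=\theta$ differs between them.

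\emph{Case 2: no essential cluster meets $K$.} Then there is an edge $d\leftrightarrow k$ with $d$ in an essential cluster and $k\in K$. If $k\ne S$, take $k_0=k$ in (\ref{eq:chain}). If $k=S$, take $m=0$ and let $k_0$ be an unrecorded sign drawn inside the mechanism of $S$.

Let $D$ be the district of $d$ in $G[Y^*]$. We have $D\cup\Pa(D)\not\subseteq T$. Otherwise $D$ would be a whole cluster, essential only through clause (iii), contrary to condition 1.

Place a latent uniform sign $a$ on $d\leftrightarrow k$. Draw shares $w_u$ on a bidirected spanning tree of $D$ as in Lemma~\ref{lem:tree}, with latent keys, $\alpha_d=a$, $\beta_d=\theta/2$, and all other coefficients equal to $1$. Draw $k_0$ with conditional mean $\theta+a(1-\theta^2)/2$, which has absolute value at most $7/8$. Generate the rest of the chain from its conditional law given $k_0$ in (\ref{eq:chain}). Put $P=\prod_{u\in D}w_u$ and $c=4^{-|D|}$. The joint law of the shares and $k_0$ is $2^{-|D|-1}$ times
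\[
E_a\Big[\Big(1+cP\big(a+\tfrac\theta2\big)\Big)\Big(1+\theta k_0+\tfrac{1-\theta^2}2\,ak_0\Big)\Big]
=(1+\theta k_0)\big(1+\tfrac c2Pk_0\big).
\]
So $k_0$ has the marginal law required by (\ref{eq:chain}), and the law of the shares given $k_0$ does not depend on $\eta$. Also $E[P]=c\theta/2$.

If $D\not\subseteq T$, let each $u\in D$ take the value $w_u$. If $D\subseteq T$, choose an edge $h\to u_0$ with $h\notin T$ and $u_0\in D$. Append an independent uniform sign $\xi$ to $h$. Let $u_0$ take the value $\xi w_{u_0}$, and let the other vertices of $D$ take their shares. Here $h$ is either an exposure or a member of the cluster of $D$, so $h\in X\cup R$.

In both constructions $p(v,S=1)$ is positive and does not depend on $\eta$. The law of $T$ is uniform, because $T$ omits the chain and omits either one share or the sign $\xi$. Finally, the shares do not depend on any parent, and under the intervention $X=x$ their product $P$ is a function of $x$ and $R(x)$. Its mean $c\theta/2$ differs between the two models. Hence $p(R(x))$ is not recoverable. \done

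\begin{thebibliography}{99}\small

\bibitem[Avin et al.(2005)]{avin2005}
C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. \emph{IJCAI}, 2005.

\bibitem[Bareinboim and Tian(2015)]{bareinboim2015}
E. Bareinboim and J. Tian. Recovering causal effects from selection bias. \emph{AAAI}, 2015.

\bibitem[Bareinboim et al.(2014)]{bareinboim2014}
E. Bareinboim, J. Tian, and J. Pearl. Recovering from selection bias in causal and statistical inference. \emph{AAAI}, 2014.

\bibitem[Blakley(1979)]{blakley1979}
G. R. Blakley. Safeguarding cryptographic keys. \emph{AFIPS National Computer Conference}, 1979.

\bibitem[Chen and Mooij(2026)]{chen2026}
L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

\bibitem[Correa et al.(2018)]{correa2018}
J. D. Correa, J. Tian, and E. Bareinboim. Generalized adjustment under confounding and selection biases. \emph{AAAI}, 2018.

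\bibitem[Correa et al.(2019)]{correa2019}
J. D. Correa, J. Tian, and E. Bareinboim. Identification of causal effects in the presence of selection bias. \emph{AAAI}, 2019.

\bibitem[Correa et al.(2021)]{correa2021}
J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. \emph{NeurIPS}, 2021.

\bibitem[Darwiche(2009)]{darwiche2009}
A. Darwiche. \emph{Modeling and Reasoning with Bayesian Networks}. Cambridge University Press, 2009.

\bibitem[Evans and Didelez(2015)]{evans2015}
R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. \emph{UAI Workshop on Advances in Causal Inference}, 2015.

\bibitem[Huang and Valtorta(2006)]{huang2006}
Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. \emph{AAAI}, 2006.

\bibitem[Islam and Latif(2026)]{islam2026}
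T. Islam and M. A. H. M. Latif. A unified three-stage weighting framework for causal inference and mediation analysis under case-control sampling. arXiv:2606.26543, 2026.

\bibitem[Jin et al.(2026)]{jin2026}
Y. Jin, S. Luo, X. Wang, and Z. Geng. Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669, 2026.

\bibitem[Khan et al.(2025)]{khan2025}
Z. Khan, L. Sequeira, A. T. Strauss, V. Jain, J. Dixon, E. Moughames, T. Vong, and D. Malinsky. Mediation analysis in the presence of sample selection bias with an application to disparities in liver transplantation listing. arXiv:2509.01969, 2025.

\bibitem[Kivva et al.(2022)]{kivva2022}
Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. \emph{UAI}, 2022.

\bibitem[Kivva et al.(2026)]{kivva2026}
Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

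\bibitem[Malinsky et al.(2019)]{malinsky2019}
D. Malinsky, I. Shpitser, and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. \emph{AISTATS}, 2019.

\bibitem[Pearl(2001)]{pearl2001}
J. Pearl. Direct and indirect effects. \emph{UAI}, 2001.

\bibitem[Pearl(2014)]{pearl2014}
J. Pearl. Interpretation and identification of causal mediation. \emph{Psychological Methods}, 19, 2014.

\bibitem[Qiu et al.(2026)]{qiu2026}
Y. Qiu, F. Kova\v{c}evi\'c, S. Huang, P. Spirtes, and F. Locatello. Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430, 2026.

\bibitem[Robins and Greenland(1992)]{robins1992}
J. M. Robins and S. Greenland. Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3, 1992.

\bibitem[Shamir(1979)]{shamir1979}
A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22, 1979.

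\bibitem[Shpitser(2013)]{shpitser2013}
I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37, 2013.

\bibitem[Shpitser and Pearl(2006)]{shpitser2006}
I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}, 2006.

\bibitem[Shpitser and Tchetgen Tchetgen(2016)]{shpitser2016}
I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Tian and Pearl(2002)]{tian2002}
J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.

\end{thebibliography}
\end{document}
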